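# A Short Proof of the Multi-Agent Speedup in Distributed Online Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that face similar learning tasks can shorten their cold start by learning a meta-model together. Lin, Dedeoglu and Zhang quantified this gain. With $N$ agents, $T$ rounds and one communication step per round, distributed online gradient descent with gradient tracking has regret $O(\sqrt{T/N})$ per agent. Their proof, like later analyses of stochastic gradient tracking, solves a system of coupled error recursions. We give a self-contained proof in two short steps that needs no such system. The triangle inequality bounds the disagreement between agents. The three-point inequality for smooth convex functions, *averaged over all pairs of agents*, then telescopes to the regret. The bound has explicit constants and holds for every step size $\eta\le 1/L$, where $L$ is the smoothness constant. This includes the whole original range. The same two steps give the $O(1/\sqrt{NT})$ rate for multi-agent online meta-learning.

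**Keywords:** gradient tracking, linear speedup, regret analysis, online meta-learning

## 1 Introduction

An online meta-learner uses past tasks to choose an initialization and a learning rate for the next one [6]. It needs many tasks before these choices become useful. Lin, Dedeoglu and Zhang [12] proposed to spread this cost over a network in which each agent talks to its neighbors once per task. They reduced the problem to distributed online convex optimization (OCO), which they solved by distributed online gradient descent with gradient tracking (DOGD-GT). Their main result [12, Theorem 1] is that DOGD-GT has regret $O(\sqrt{T/N})$ per agent when $N=o(T^{1/3})$. The guarantee for their meta-learning algorithm, MAOML, is derived from it.

Their proof bounds the consensus error and the tracking error in terms of each other. It then estimates the spectral radius of the resulting matrix and diagonalizes a second matrix. Further estimates control the regret of the network average, the accumulated squared gradients, and the passage from the average back to the agents. This raises a question: *can the speedup be proved without solving any coupled recursion?*

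It can, and our contributions are the following.

- We bound the consensus error by two applications of the triangle inequality (Lemma 1). This step uses no convexity, smoothness or restriction on the step size.
- We bound the loss at the agents' own predictions by one telescoping inequality (Lemma 2). The idea is to test the gradient of each agent against the *next* prediction of every agent. The two lemmas give the main theorem of [12], with explicit constants and a larger range of step sizes (Theorem 1).
- We deduce the guarantee for MAOML (Theorem 2). Its learning-rate losses depend on the past, which Lemma 2 allows at no extra cost.

Section 2 discusses earlier work, and Section 3 recalls the model. Sections 4 and 5 state the results for DOGD-GT and MAOML, and Section 6 concludes. Appendices A and B contain the entire proof of the main theorem.

## 2 Related Work

*Stochastic and distributed gradient methods.* Our ingredients are classical. Combining smoothness and convexity at the next iterate, so that only the gradient variance remains, is the argument of Lan [9] and Dekel et al. [3]. Versions with gradients taken at local iterates appear in [15] and in federated optimization [5, 18]. Bounding disagreement through a bound on the gradients is standard in distributed subgradient methods [13]. Stich [17] used it to prove linear speedup for local SGD. The reduction from meta-learning to OCO is the ARUBA framework of Khodak, Balcan and Talwalkar [6]. What we add is the way these tools are combined, in particular the average over pairs of agents.

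*Gradient tracking.* Early analyses include [15] and the asymptotic one in [4], which also assumes bounded gradients. Pu and Nedić [14] treat stochastic gradients through a linear system of inequalities, and [12] follows them. Koloskova, Lin and Stich [7] obtain sharper rates, including for convex losses, by unrolling the dynamics over blocks of iterations. Alghunaim, Cai and Sayed [2] refine the spectral dependence for strongly convex losses.

The simplest analysis of convex stochastic gradient tracking that we know is the one-step Lyapunov argument of Alghunaim [1], for a variant that mixes after the gradient step. It covers heterogeneous objectives and time-varying graphs without a gradient bound, and we do not claim that generality. For the theorem of [12], our proof is simpler than that argument even after it is specialized to a fixed graph:

1. In [1] the tracker is recentered and rescaled, and two coupled recursions are derived and combined. Here there is no change of variables, and the consensus bound does not involve the optimization error.
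2. The descent inequality in [1] concerns the network average and uses a gradient-norm estimate at an unconstrained minimizer. Ours concerns the predictions actually made and needs no such estimate.
3. Closing the recursions in [1] requires a step size of order at most $(1-\rho)^2/L$, where $\rho$ is the mixing rate. The theorem of [12] allows order $(1-\rho)^{3/2}/L$, and our proof allows $1/L$.

## 3 Multi-Agent Online Meta-Learning

We recall the model of [12].

### 3.1 Problem Formulation

There are $N$ agents on a connected graph. They average their neighbors' values and their own with a doubly stochastic matrix $W$, which need not be symmetric. With $J=\frac1N\mathbf 1\mathbf 1^{\mathsf T}$, the mixing rate is $\rho=\|W-J\|_2<1$.

At each time $t=1,\dots,T$, agent $n$ receives a task consisting of $m$ convex $G$-Lipschitz losses $l^1_{t,n},\dots,l^m_{t,n}$ on a compact convex set $\Theta$. It plays $\theta^1_{t,n},\dots,\theta^m_{t,n}$. The task optima $\theta^*_{t,n}\in\arg\min_\Theta\sum_k l^k_{t,n}$ are independent and identically distributed (i.i.d.). The agent-task-averaged regret is
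$$
\mathbf R_a=\frac1{NT}\sum_{t,n}\sum_{k=1}^m\big[l^k_{t,n}(\theta^k_{t,n})-l^k_{t,n}(\theta^*_{t,n})\big].
$$

### 3.2 Two-Level Nested OCO

Let $\mathcal B_R$ be the Bregman divergence of a continuously differentiable, $1$-strongly convex regularizer. As in [12], we assume that $\mathcal B_R(\theta\|\cdot)$ is convex and $L_B$-smooth, and that $\mathcal B_R\le H^2$ on $\Theta\times\Theta$.

Within a task, an agent runs online mirror descent with initialization $\phi$ and learning rate $\alpha$:
$$
\theta^k=\arg\min_{\theta\in\Theta}\Big\{\mathcal B_R(\theta\|\phi)+\alpha\sum_{j<k}\langle\nabla l^j(\theta^j),\theta\rangle\Big\}.
$$
Its regret against any $\theta\in\Theta$ is at most $\mathcal B_R(\theta\|\phi)/\alpha+\alpha G^2m$ [16]. Taking $\phi=\phi_{t,n}$ and $\alpha=v_{t,n}/(G\sqrt m)$ gives
$$
\mathbf R_a\le\bar{\mathbf R}_a:=\frac{G\sqrt m}{NT}\sum_{t,n}\left(\frac{\mathcal B_R(\theta^*_{t,n}\|\phi_{t,n})}{v_{t,n}}+v_{t,n}\right).\tag{1}
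$$
This textbook bound is used only for Theorem 2. Choosing $\phi_{t,n}$ and $v_{t,n}$ to make (1) small is an OCO problem shared by the network.

## 4 Distributed Network-Level Online Convex Optimization

In round $t$, agent $i$ predicts a point $x_{t,i}$ in a convex set $\mathcal K\subseteq\mathbb R^d$ and pays $f_{t,i}(x_{t,i})$. For i.i.d. losses with mean $F$ and minimizer $x^*\in\arg\min_{\mathcal K}F$, the regret per agent is
$$
\mathbf R=\frac1N\sum_{i=1}^N\sum_{t=1}^T\big[f_{t,i}(x_{t,i})-f_{t,i}(x^*)\big].
$$

### 4.1 Distributed OGD with Gradient Tracking

Let $x_t$, $s_t$ and $\nabla_t$ be the $N\times d$ matrices whose $i$-th rows are the prediction $x_{t,i}$, the tracker $s_{t,i}$ and the gradient $\nabla f_{t,i}(x_{t,i})$. A bar denotes the average of the rows. All agents start at the same deterministic point $\bar x_1$, which is $0$ in [12]. With $s_0=\nabla_0=0$, DOGD-GT is
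$$
s_t=Ws_{t-1}+\nabla_t-\nabla_{t-1},\qquad x_{t+1}=Wx_t-\eta s_t .\tag{2}
$$

The algorithm has no projection. As in the analysis of [12], the set $\mathcal K$ on which the assumptions hold is therefore understood to contain the iterates. We do not need $\mathcal K$ to be compact, and for $\mathcal K=\mathbb R^d$ this convention imposes nothing.

### 4.2 Performance Analysis

Write $\mathbb E_t$ for expectation given the history before round $t$, and let $F_{t,i}(x)=\mathbb E_t f_{t,i}(x)$. Throughout, the $N$ losses of a round are independent given the history.

**Assumption 1.** Every $f_{t,i}$ is convex and $L$-smooth on $\mathcal K$, and $\mathbb E_t\|\nabla f_{t,i}(x)\|^2\le D$ for $x\in\mathcal K$.

**Assumption 2.** $\mathbb E_t\|\nabla f_{t,i}(x)-\nabla F_{t,i}(x)\|^2\le\sigma^2$ for $x\in\mathcal K$.

For i.i.d. losses we have $F_{t,i}=F$, and these are the two assumptions of [12]. The conditional form will be used in Section 5.

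We measure the disagreement of a random matrix $y$ with rows $y_1,\dots,y_N$ by
$$
\operatorname{sd}(y)=\Big(\frac1N\sum_{i=1}^N\mathbb E\|y_i-\bar y\|^2\Big)^{1/2}.
$$
Unlike its square, this quantity obeys the triangle inequality. Correlations between trackers and gradients therefore never have to be estimated.

**Lemma 1.** *Under Assumption 1, for every $\eta>0$ and every $t$,*
$$
\operatorname{sd}(x_t)\le\frac{2\eta\sqrt D}{(1-\rho)^2}.
$$

The second lemma evaluates the mean loss of agent $i$ at the next prediction of agent $j$.

**Lemma 2.** *Let $\Delta=\max_{t\le T}\operatorname{sd}(x_t)$. Under Assumptions 1 and 2, for $0<\eta\le1/L$ and every fixed $u\in\mathcal K$,*
$$
\sum_{t=1}^{T-1}\frac1{N^2}\sum_{i,j}\mathbb E\big[F_{t,i}(x_{t+1,j})-F_{t,i}(u)\big]
\le\frac{\|\bar x_1-u\|^2}{2\eta}+\frac{\sigma^2\eta T}{N}+L\Delta^2T .
$$

For i.i.d. losses and $u=x^*$, the left side is exactly the expected regret of rounds $2,\dots,T$. This gives the main theorem.

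**Theorem 1.** *Let the losses be i.i.d. and satisfy Assumptions 1 and 2. For all $N$, $T$ and $0<\eta\le1/L$, DOGD-GT satisfies*
$$
\mathbb E[\mathbf R]\le\sqrt D\,\|\bar x_1-x^*\|+\frac{\|\bar x_1-x^*\|^2}{2\eta}+\frac{\sigma^2\eta T}{N}+\frac{4LD\,\eta^2T}{(1-\rho)^4}.\tag{3}
$$
*In particular, $\mathbb E[\mathbf R]=O(\eta^2T+\eta T/N+1/\eta)$ whenever*
$$
\eta\le\eta_0:=\min\left\{\frac{(1-\rho^2)^{1.5}}{32L\sqrt{1+\rho^2}},\ \frac1{2L}\sqrt{\frac NT}\right\}.
$$
*If moreover $\eta$ is of order $\eta_0$ and $N=O(T^{1/3})$, then $\mathbb E[\mathbf R]=O(\sqrt{T/N})$.*

**Remark 1.** (1) Theorem 1 contains [12, Theorem 1]. As there, $O(\cdot)$ hides $L$, $D$, $\sigma$, $\rho$ and $\|\bar x_1-x^*\|$. The requirement that $\eta$ be of order $\eta_0$ in the last claim is implicit in [12]. Some lower bound is necessary, since the iterates stop moving as $\eta\to0$.

(2) The gradient bound is not needed for small steps. If $\eta\le(1-\rho)^2/(4L)$, then (3) holds without it, with first term $F(\bar x_1)-F(x^*)$ and last term $16L\sigma^2\eta^2T/(1-\rho)^3$. See Appendix D.1.

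**Remark 2.** Lemma 2 uses only that the network average moves along the average gradient. This also holds without tracking, that is, with $s_t=\nabla_t$. The proof of Lemma 1 then gives $\Delta\le\eta\sqrt D/(1-\rho)$. So plain distributed OGD has the same speedup under these assumptions, contrary to [12, Remark 2] and in line with results on decentralized SGD [8, 10].

## 5 MAOML

MAOML runs two copies of DOGD-GT. One updates $\phi_{t,n}\in\Theta$, and the other updates $v_{t,n}\in[\epsilon,\infty)$ for a fixed $\epsilon>0$. Their losses are
$$
f^{init}_{t,n}(\phi)=\mathcal B_R(\theta^*_{t,n}\|\phi),\qquad
f^{rate}_{t,n}(v)=\frac{\mathcal B_R(\theta^*_{t,n}\|\phi_{t,n})}{v}+v .
$$
In [12] both carry a factor $G\sqrt m$, which we absorb into the step size. As there, and as in Section 4.1, the iterates are taken to lie in the stated domains.

### 5.1 Performance Analysis

Let $V_\phi^2=\min_{\phi\in\Theta}\mathbb E\,\mathcal B_R(\theta^*_{t,n}\|\phi)$, which measures how much the tasks differ.

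**Theorem 2.** *Let $N=O(T^{1/3})$, and let each copy of DOGD-GT use a step size as in the last claim of Theorem 1, for its own smoothness constant. Then*
$$
\mathbb E[\mathbf R_a]\le\mathbb E[\bar{\mathbf R}_a]\le G\sqrt m\left(2\max\{V_\phi,\epsilon\}+\frac{C}{\sqrt{NT}}\right),
$$
*where $C$ may depend on $\epsilon$ and $\rho$ but not on $N$, $T$, $m$ or $V_\phi$. In particular, for $\epsilon=O(V_\phi)$,*
$$
\mathbb E[\bar{\mathbf R}_a]=O\left(\frac{1+1/V_\phi}{\sqrt{NT}}+V_\phi\right)\sqrt m .
$$

**Remark 3.** (1) The last display is [12, Theorem 2]. The condition $\epsilon=O(V_\phi)$ is not stated there, but it cannot be dropped, because $\bar{\mathbf R}_a\ge\epsilon G\sqrt m$ always.

(2) The proof in [12] applies Theorem 1 to $f^{rate}_{t,n}$. These losses depend on $\phi_{t,n}$ and are not i.i.d., so we apply Lemma 2 instead.

(3) For the Euclidean regularizer and $\epsilon\le V_\phi$, the convention on domains can be removed. It suffices that agents project their iterates before using them. See Appendix D.2.

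## 6 Conclusion

The speedup of DOGD-GT rests on two facts. The agents stay within $O(\eta)$ of their average in root mean square, which costs $O(\eta^2)$ per round by smoothness. Their average gradient has variance at most $\sigma^2/N$, which costs $\eta\sigma^2/N$ per round. Averaging over pairs of agents turns these facts directly into the regret bound, and also gives the meta-learning guarantee.

## References

[1] S. A. Alghunaim. Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271, 2026.

[2] S. A. Alghunaim, H. Cai, and A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.

[3] O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. Optimal distributed online prediction using mini-batches. *JMLR* 13, 2012.

[4] P. Di Lorenzo and G. Scutari. NEXT: In-network nonconvex optimization. *IEEE Trans. Signal and Information Processing over Networks* 2, 2016.

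[5] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

[6] M. Khodak, M.-F. Balcan, and A. Talwalkar. Adaptive gradient-based meta-learning methods. *NeurIPS*, 2019.

[7] A. Koloskova, T. Lin, and S. U. Stich. An improved analysis of gradient tracking for decentralized machine learning. *NeurIPS*, 2021.

[8] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

[9] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming* 133, 2012.

[10] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. *NeurIPS*, 2017.

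[11] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93, 1965.

[12] S. Lin, M. Dedeoglu, and J. Zhang. Accelerating distributed online meta-learning via multi-agent collaboration under limited communication. arXiv:2012.08660, 2020.

[13] A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Automatic Control* 54, 2009.

[14] S. Pu and A. Nedić. Distributed stochastic gradient tracking methods. *Mathematical Programming* 187, 2021.

[15] G. Qu and N. Li. Harnessing smoothness to accelerate distributed optimization. *IEEE Trans. Control of Network Systems* 5, 2018.

[16] S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning* 4, 2011.

[17] S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.

[18] J. Wang et al. A field guide to federated optimization. arXiv:2107.06917, 2021.

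# Appendix

## A Preliminaries

Let $g_t=\frac1N\sum_i\nabla f_{t,i}(x_{t,i})$ and $h_{t,i}=\nabla F_{t,i}(x_{t,i})$. Since $W$ preserves averages, (2) gives $\bar s_t=g_t$ by induction. Hence
$$
\bar x_{t+1}=\bar x_t-\eta g_t .\tag{4}
$$

The history determines $x_t$. Given the history, the $N$ gradients are independent, with means $h_{t,i}$ and variances at most $\sigma^2$. Therefore
$$
\mathbb E_t\,g_t=\bar h_t,\qquad \mathbb E\|g_t\|^2-\mathbb E\|\bar h_t\|^2=\mathbb E\|g_t-\bar h_t\|^2\le\frac{\sigma^2}N.\tag{5}
$$

Finally, $\operatorname{sd}(y)=(\mathbb E\|(I-J)y\|_F^2/N)^{1/2}$ is a seminorm. It satisfies $\operatorname{sd}(Wy)\le\rho\operatorname{sd}(y)$, because $(I-J)W=(W-J)(I-J)$.

## B Regret Analysis

### B.1 Proof of Lemma 1

Since $I-J$ is an orthogonal projection, Assumption 1 gives $\operatorname{sd}(\nabla_t)\le\sqrt D$. The triangle inequality in (2) yields
$$
\operatorname{sd}(s_t)\le\rho\operatorname{sd}(s_{t-1})+2\sqrt D,\qquad
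\operatorname{sd}(x_{t+1})\le\rho\operatorname{sd}(x_t)+\eta\operatorname{sd}(s_t).
$$
We have $\operatorname{sd}(s_0)=\operatorname{sd}(x_1)=0$. So the first inequality gives $\operatorname{sd}(s_t)\le2\sqrt D/(1-\rho)$, and the second then gives $\operatorname{sd}(x_t)\le2\eta\sqrt D/(1-\rho)^2$. ∎

### B.2 Proof of Lemma 2

The function $F_{t,i}$ inherits smoothness and convexity from $f_{t,i}$. For all $i$ and $j$,
$$
\begin{aligned}
F_{t,i}(x_{t+1,j})&\le F_{t,i}(x_{t,i})+\langle h_{t,i},x_{t+1,j}-x_{t,i}\rangle+\tfrac L2\|x_{t+1,j}-x_{t,i}\|^2\\
&\le F_{t,i}(u)+\langle h_{t,i},x_{t+1,j}-u\rangle+\tfrac L2\|x_{t+1,j}-x_{t,i}\|^2 .
\end{aligned}
$$
Average this over all $N^2$ pairs $(i,j)$. By (4),
$$
x_{t+1,j}-x_{t,i}=(x_{t+1,j}-\bar x_{t+1})-\eta g_t-(x_{t,i}-\bar x_t),
$$
and the cross terms in its squared norm average to zero. Taking expectations and using $L\eta\le1$, we obtain
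$$
\frac1{N^2}\sum_{i,j}\mathbb E\big[F_{t,i}(x_{t+1,j})-F_{t,i}(u)\big]
\le\mathbb E\langle\bar h_t,\bar x_{t+1}-u\rangle+\frac\eta2\mathbb E\|g_t\|^2+L\Delta^2.\tag{6}
$$

Let $r_t=\mathbb E\|\bar x_t-u\|^2$. By (4) and $\mathbb E_tg_t=\bar h_t$,
$$
\begin{aligned}
\mathbb E\langle\bar h_t,\bar x_{t+1}-u\rangle
&=\mathbb E\langle g_t,\bar x_t-u\rangle-\eta\,\mathbb E\|\bar h_t\|^2\\
&=\frac{r_t-r_{t+1}}{2\eta}+\frac\eta2\mathbb E\|g_t\|^2-\eta\,\mathbb E\|\bar h_t\|^2 .
\end{aligned}
$$
By (5), the right side of (6) is therefore at most
$$
\frac{r_t-r_{t+1}}{2\eta}+\frac{\eta\sigma^2}N+L\Delta^2 .
$$
Summing over $t=1,\dots,T-1$ proves the lemma. ∎

### B.3 Proof of Theorem 1

Since $f_{t,j}$ is independent of $x_{t,j}$,
$$
\mathbb E[\mathbf R]=\sum_{t=1}^T\frac1N\sum_j\mathbb E[F(x_{t,j})-F(x^*)].
$$
The term $t=1$ is $F(\bar x_1)-F(x^*)$, which is at most $\sqrt D\|\bar x_1-x^*\|$ by convexity. The other terms form the left side of Lemma 2 with $u=x^*$. Bounding $\Delta$ by Lemma 1 gives (3).

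The second claim follows because $\eta_0\le1/L$ and $1\le1/(L\eta)$. For $\eta$ of order $\eta_0$, we have
$$
\frac1\eta=O\Big(1+\sqrt{T/N}\Big),\qquad\frac{\eta T}N=O\Big(\sqrt{T/N}\Big),\qquad\eta^2T=O(N).
$$
If $N=O(T^{1/3})$, then $1\le N=O(\sqrt{T/N})$, which proves the last claim. ∎

## C Proof of Theorem 2

*Initialization.* The losses $f^{init}_{t,n}$ are i.i.d., convex and $L_B$-smooth. Their gradients vanish at $\theta^*_{t,n}$, so they are bounded by $L_B\operatorname{diam}\Theta$. Thus both assumptions hold. Put
$$
\delta_{t,n}=\mathbb E_t\,\mathcal B_R(\theta^*_{t,n}\|\phi_{t,n})-V_\phi^2\ge0 .
$$
Theorem 1 gives $S:=\frac1N\sum_{t,n}\mathbb E\,\delta_{t,n}=O(\sqrt{T/N})$.

*Learning rate.* On $[\epsilon,\infty)$, the losses $f^{rate}_{t,n}$ are convex and $(2H^2/\epsilon^3)$-smooth, with derivatives bounded in absolute value by $1+H^2/\epsilon^2$. Given the earlier tasks, they are independent across agents. So Lemma 2 applies, with
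$$
F_{t,n}(v)=q(v)+\frac{\delta_{t,n}}v,\qquad q(v):=\frac{V_\phi^2}v+v .
$$
Take $u=\max\{V_\phi,\epsilon\}$. Then $q(u)\le2u$ and $u\le\max\{H,\epsilon\}$. Since $\delta_{t,i}\ge0$,
$$
q(v_{t+1,j})-q(u)\le F_{t,i}(v_{t+1,j})-F_{t,i}(u)+\frac{\delta_{t,i}}u .
$$
Average over $(i,j)$, sum over $t<T$, and apply Lemmas 1 and 2 as in B.3. The first round adds $O(1)$, so
$$
\frac1N\sum_{t,n}\mathbb E\,q(v_{t,n})\le Tq(u)+\frac Su+O\big(\sqrt{T/N}\big).
$$
Finally, $v_{t,n}\ge\epsilon$ is determined by the earlier tasks. Hence
$$
\frac{\mathbb E[\bar{\mathbf R}_a]}{G\sqrt m}
=\frac1{NT}\sum_{t,n}\mathbb E\Big[q(v_{t,n})+\frac{\delta_{t,n}}{v_{t,n}}\Big]
\le2u+\frac{2S}{\epsilon T}+O\Big(\frac1{\sqrt{NT}}\Big).
$$
Together with (1) and the bound on $S$, this proves the theorem. ∎

## D Two Complements

Neither argument below is needed for Theorem 1 or Theorem 2.

### D.1 Removing the gradient bound

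We prove Remark 1(2) by unrolling the recursion, as in [2, 7]. From (2),
$$
x_{t+1}=x_1-\eta\sum_{k=0}^{t-1}(k+1)W^k(\nabla_{t-k}-\nabla_{t-k-1}).
$$
Smoothness and Assumption 2 show inductively that the iterates and gradients are square integrable, so $\Delta<\infty$. Write $\nabla_t=h_t+\xi_t$, with $h_0=\xi_0=0$.

For i.i.d. losses, comparing each row of $h_t$ with $\nabla F(\bar x_t)$ gives $\operatorname{sd}(h_t)\le L\Delta$. The $\xi_t$ are martingale differences with $\operatorname{sd}(\xi_t)\le\sigma$. Split the display into its two sums. In each, use the triangle inequality for the $h$ terms and orthogonality for the $\xi$ terms:
$$
\begin{aligned}
\Delta&\le2\eta L\Delta\sum_{k\ge0}(k+1)\rho^k+2\eta\sigma\Big(\sum_{k\ge0}(k+1)^2\rho^{2k}\Big)^{1/2}\\
&\le\frac{2\eta L\Delta}{(1-\rho)^2}+\frac{2\eta\sigma}{(1-\rho)^{3/2}} .
\end{aligned}
$$
Here the second series equals $(1+\rho^2)/(1-\rho^2)^3\le(1-\rho)^{-3}$. If $\eta\le(1-\rho)^2/(4L)$, we get $\Delta\le4\eta\sigma/(1-\rho)^{3/2}$. The proof of Lemma 2 does not use $D$, so the claim follows as in B.3. ∎

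### D.2 Removing the convention on domains

Let $\mathcal B_R(\theta\|\phi)=\frac12\|\theta-\phi\|^2$ and $\epsilon\le V_\phi$. Write $\phi^+$ for the projection of $\phi$ onto $\Theta$, and $v^+=\max\{v,\epsilon\}$. Each agent keeps its unprojected iterates in (2), but uses $(\phi^+_{t,n},v^+_{t,n})$ for the task, the losses and their gradients. This coincides with MAOML as long as the iterates are feasible.

The first copy is then DOGD-GT on $\mathbb R^d$ for the losses
$$
\tfrac12\|\theta^*_{t,n}-\phi\|^2-\tfrac12\|\phi-\phi^+\|^2 .
$$
The gradient of $\frac12\|\phi-\phi^+\|^2$ is $\phi-\phi^+$ [11]. So these losses have gradient $\phi^+-\theta^*_{t,n}$, which is monotone, $1$-Lipschitz and bounded. They agree with $f^{init}_{t,n}$ on $\Theta$, and they are at least $f^{init}_{t,n}(\phi^+)$ by the Pythagorean inequality for projections. Theorem 1 therefore still bounds $S$, now defined with $\phi^+_{t,n}$.

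The second copy is DOGD-GT on $\mathbb R$ for $f^{rate}_{t,n}$ continued below $\epsilon$ by its tangent. The conditional mean of that tangent has slope $1-(V_\phi^2+\delta_{t,n})/\epsilon^2\le0$. Hence $F_{t,n}(v)\ge F_{t,n}(v^+)\ge q(v^+)$ for every real $v$. The rest of Appendix C now applies, with $v^+_{t,n}$ in place of $v_{t,n}$ inside $q$ and in the final display. ∎
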